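# Strong Convergence and Rates of the Smoothing Group Lasso Algorithm for Ridge Polynomial Neural Networks for Almost All Targets

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Fan, Peng, Li and Lin proved that gradient training of a ridge polynomial neural network with a smoothing Group Lasso penalty converges, provided the weights stay in a compact set containing finitely many stationary points. We remove this hypothesis for Lebesgue almost every vector of targets. The inputs and initial weights are arbitrary, and the learning rate obeys an explicit bound that depends on the initial error. The activation may be any bounded function with a positive Lipschitz derivative, so it need not be analytic or definable. Under these conditions the weights converge at the rate $O(m^{-\kappa})$, the error at the rate $O(m^{-1-2\kappa})$, and the training outputs at the rate $O(m^{-1/2-\kappa})$ with summable deviations. The exponent $\kappa>0$ is explicit and depends only on the network order and the input dimension. The main tool is a linear error bound for the outputs that holds even at degenerate stationary points. Examples show that exceptional targets must be excluded, and that nonisolated stationary points and sublinear convergence can persist on open sets of targets.

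**INDEX TERMS** Convergence rate, error bound, Łojasiewicz inequality, ridge polynomial neural network, smoothing Group Lasso.

## I. INTRODUCTION

High order neural networks gain expressive power by multiplying signals as well as adding them. The Pi-Sigma neural network (PSNN) forms one product of affine functions. The ridge polynomial neural network (RPNN) of Shin and Ghosh [2] adds such products of increasing order. It is commonly trained by a gradient method, with a penalty that limits the weights [3] or, like the Group Lasso [4], suppresses whole units.

Fan, Peng, Li and Lin [1] smoothed the Group Lasso penalty and proved monotonicity, weak convergence and strong convergence of the resulting batch algorithm. They assume bounds on two derivatives of the sample errors (A1) and a small learning rate (A3). They also assume that the values of the summing units remain bounded (A2), and that the weights stay in a compact set with finitely many stationary points (A4). Online training of a PSNN with a smoothed penalty was later studied in [5].

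For an activation that is analytic or definable in an o-minimal structure, such as the logistic function, A2 and A4 can be removed by the known theory of the Łojasiewicz inequality [6]–[9]. We claim no novelty for that consequence. The theory has recently been extended to subgradient and variable smoothing methods [10], [11], and exponents have been computed for several structured losses [12]. It leaves two gaps here. It does not cover an activation that is merely smooth, as A1 permits. Its rates also depend on an exponent that varies with the data and can be arbitrarily poor, even for the smallest logistic RPNN.

The closest work on generic behavior is that of Drusvyatskiy, Ioffe and Lewis [13]. They obtain finitely many regular critical points for semialgebraic composite problems after perturbing the data and adding a generic linear function of all the variables. That linear term changes the training problem. If only the targets vary, degenerate stationary points of an RPNN can persist, so a convergence proof has to accommodate them.

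Our contributions, for bounded activations with a positive Lipschitz derivative, are the following.

(i) For almost all targets, near every stationary point the change in the training outputs is at most a constant times the norm of the gradient. This yields a Łojasiewicz inequality whose exponent is independent of the activation, the samples and their number.

(ii) For those targets and a sufficiently small learning rate, the algorithm converges from any initial point, without A2 or A4 and with explicit rates. The output deviations are summable and are $o(m^{-1/2})$ for networks of every size. To our knowledge these rates are new also for the logistic function.

(iii) We show that neither convergence nor the rates extend to all targets. For scalar logistic networks of order at least five with a small penalty coefficient, we also find open sets of targets with nonisolated stationary points and sublinearly convergent runs.

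Sections II and III describe the network and the algorithm. Section IV states the theorems, Section V gives the examples, and Section VI concludes. All proofs are in the Appendix.

## II. NETWORK STRUCTURE DESCRIPTION

### A. PI-SIGMA NEURAL NETWORK (PSNN)

An input is a vector $x=(1,x_1,\dots,x_n)$ with $n\ge1$. A Pi-Sigma module of order $i$ has weights $w_i=(w_{i1},\dots,w_{ii})$, where $w_{ij}\in\mathbb R^{n+1}$, and computes

$$P_i(w_i,x)=\prod_{j=1}^i\langle w_{ij},x\rangle. \tag{II.1}$$

### B. RIDGE POLYNOMIAL NEURAL NETWORK (RPNN)

An RPNN of order $k$ has weights $w=(w_1,\dots,w_k)\in\mathbb R^d$, where $d=(n+1)k(k+1)/2$. Given training inputs $x^1,\dots,x^A$ and an activation $g$, put

$$\varphi_a(w)=\sum_{i=1}^kP_i(w_i,x^a),\qquad y_a(w)=g(\varphi_a(w)). \tag{II.2}$$

We write $\varphi(w)$ and $y(w)$ for the corresponding vectors in $\mathbb R^A$.

## III. BATCH GRADIENT LEARNING ALGORITHM FOR RPNN

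Let $O=(O^1,\dots,O^A)\in\mathbb R^A$ be the targets, and let $\lambda,\alpha>0$. As in [1], the norm in the Group Lasso penalty is replaced by

$$h(z)=\begin{cases}\|z\|,&\|z\|>\alpha,\\[2pt] \dfrac{\|z\|^2}{2\alpha}+\dfrac\alpha2,&\|z\|\le\alpha.\end{cases} \tag{III.1}$$

With $f_a(t)=\frac12(O^a-g(t))^2$ and $H(w)=\sum_{i,j}h(w_{ij})$, the error function and the algorithm are

$$E(w)=\sum_{a=1}^Af_a(\varphi_a(w))+\lambda H(w), \tag{III.2}$$

$$w^{m+1}=w^m-\eta\nabla E(w^m),\qquad m=0,1,2,\dots \tag{III.3}$$

Writing $r_a(w)=f_a'(\varphi_a(w))$, we have

$$\nabla E(w)=D\varphi(w)^Tr(w)+\lambda\nabla H(w). \tag{III.4}$$

## IV. THEOREMS OF MONOTONICITY AND CONVERGENCE

**Assumption B1:** The activation $g$ is bounded and differentiable, and $g'$ is positive and Lipschitz continuous.

Then $g'$ is bounded. Hence, for each $O$, some constant $C_1$ bounds all $|f_a'|$ and the Lipschitz constants of all $f_a'$. Define

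$$X=\max_a\|x^a\|,\qquad \Gamma=\sum_{l=0}^{k-1}\frac{(XE(w^0)/\lambda)^l}{l!},\qquad L=AC_1X^2(\Gamma^2+2\Gamma)+\frac\lambda\alpha .$$

**Assumption B2:** The learning rate satisfies $0<\eta<2/L$.

Both assumptions can be checked before training. The first theorem is a routine preparation.

**Theorem 1:** *Under B1 and B2, for every target vector, the sequence (III.3) is bounded and*

$$E(w^{m+1})\le E(w^m)-\beta\|\nabla E(w^m)\|^2,\qquad \beta=\eta(1-\eta L/2). \tag{IV.1}$$

*Consequently $E(w^m)$ converges and $\nabla E(w^m)\to0$.*

For the main theorem, set

$$q=3k(9k-3)^{k(n+1)-1},\qquad \kappa=\frac1{q-2}.$$

**Theorem 2:** *Fix $k,\lambda,\alpha$, arbitrary inputs, and an activation satisfying B1. There is a Lebesgue null set $\mathcal N\subset\mathbb R^A$ such that the following statements hold for every $O\notin\mathcal N$.*

*(i) Every stationary point $w^*$ of $E$ has a neighborhood in which, for some $C>0$,*

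$$\|\varphi(w)-\varphi(w^*)\|\le C\|\nabla E(w)\|, \tag{IV.2}$$

$$|E(w)-E(w^*)|^{1-1/q}\le C\|\nabla E(w)\|. \tag{IV.3}$$

*The stationary points in any bounded set give only finitely many output vectors.*

*(ii) For every $w^0$ and every $\eta$ satisfying B2, the sequence (III.3) converges to a stationary point $w^*$, and*

$$\sum_{l\ge m}\|w^{l+1}-w^l\|=O(m^{-\kappa}),\qquad E(w^m)-E(w^*)=O(m^{-1-2\kappa}).$$

*(iii) Along every such sequence,*

$$\|y(w^m)-y(w^*)\|=O(m^{-1/2-\kappa}),\qquad \sum_{l\ge m}\|y(w^l)-y(w^*)\|=O(m^{-\kappa}).$$

*(iv) If $w_i^*=0$ for all $i\ge3$, and in particular if $k\le2$, all four quantities in (ii) and (iii) decay geometrically.*

**Remark 1:** The set $\mathcal N$ does not depend on $w^0$ or $\eta$. The constants in the rates may depend on the data and the run. The proof uses B2 only through (IV.1) and the boundedness that it implies. It therefore covers any constant learning rate that gives such a decrease for some $\beta>0$, as in [1, (VII.17)].

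**Remark 2:** A prescribed target vector, such as a vector of binary labels, may belong to $\mathcal N$. After arbitrarily small noise with a joint density is added once to the targets, Theorem 2 applies with probability one.

## V. EXAMPLES

The following examples are exact constructions. Throughout, $\alpha>0$ is arbitrary, and $\asymp$ means that the ratio of two quantities stays between positive constants.

### A. EXAMPLE 1: SLOW OUTPUTS FOR EXCEPTIONAL TARGETS

**Proposition 1:** *Let $g$ be logistic, $k=n=1$ and $\lambda>0$. For each integer $p\ge3$ there are $2p$ samples with real targets such that, for all small $\eta$, some run converges to a point $w^*$ with*

$$\|y(w^m)-y(w^*)\|\asymp m^{-1/(p-2)}.$$

Thus no polynomial rate holds for all data, even for one fixed logistic network.

### B. EXAMPLE 2: NONCONVERGENCE FOR EXCEPTIONAL TARGETS

**Proposition 2:** *Let $k=1$, $n=2$ and $\lambda>0$. There are a $C^\infty$ activation satisfying B1, 25 samples with real targets, an initial point and a learning rate satisfying B2 for which (III.3) does not converge.*

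Nonconvergent gradient trajectories of general smooth functions are classical; see [6]. Proposition 2 realizes this behavior within (III.2), so the null set in Theorem 2 is needed for convergence itself.

### C. EXAMPLE 3: DEGENERACY ON AN OPEN SET OF TARGETS

**Proposition 3:** *Let $g$ be logistic, $n=1$ and $k\ge5$, and take any $A\ge k+1$ distinct inputs. For every sufficiently small $\lambda>0$, there is a nonempty open set of targets in $(0,1)^A$ for each of which $E$ has a stationary point $w^*$ with these properties:*

*(i) $w^*$ lies on a nonconstant curve of stationary points.*

*(ii) For all small $\eta$, some run satisfies*

$$\|w^m-w^*\|\asymp m^{-1/(k-4)},\qquad E(w^m)-E(w^*)\asymp m^{-1-2/(k-4)}.$$

This covers the architecture and inputs of the function approximation experiment in [1]. For these targets, A4 fails on every compact neighborhood of $w^*$. Since an open set is not null, $\kappa$ in Theorem 2 cannot be replaced by a number larger than $1/(k-4)$ when $n=1$ and $k\ge5$. The slow runs that we construct start at special initial points.

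## VI. CONCLUSION

Under B1 and B2, and for almost all targets, the smoothing Group Lasso algorithm converges without any hypothesis on its trajectory or its stationary set. The weights may approach a degenerate point slowly, but the output deviations remain summable and are $o(m^{-1/2})$. The limit is stationary and need not be a minimizer. We do not determine the best value of $\kappa$, or whether geometric convergence holds for almost all targets when $k=3,4$.

## APPENDIX

We use the following published results.

**(F1)** Sets defined by first-order formulas from semialgebraic sets are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. The domain of a semialgebraic map splits into finitely many analytic cells on which the map is analytic. A nonempty semialgebraic set $M$ satisfies $\dim(\overline M\setminus M)<\dim M$. See [14].

**(F2)** Let $U$ be a nonempty open semialgebraic set and $F:U\times(0,1)\to\mathbb R^l$ a bounded semialgebraic map. There are an open ball $U'\subset U$, an $\varepsilon>0$ and an integer $\nu\ge1$ such that $F(\xi,\tau^\nu)$ extends analytically from $U'\times(0,\varepsilon)$ to $U'\times(-\varepsilon,\varepsilon)$. This is the Puiseux theorem with parameters [15], applied after (F1); see also [16, Sec. 2.1].

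**(F3)** If $F$ is a polynomial of degree at most $b$ in $l$ variables, where $b\ge2$, and $\nabla F(z^*)=0$, then near $z^*$ we have $|F(z)-F(z^*)|^{1-1/Q}\le C\|\nabla F(z)\|$ with $Q=b(3b-3)^{l-1}$ [17].

**(F4)** For a locally Lipschitz map from an $A$-dimensional manifold to $\mathbb R^A$, the points where the derivative is absent or singular have a null image. A locally Lipschitz image in $\mathbb R^A$ of a manifold of smaller dimension is null. These facts follow from Rademacher's theorem and the area formula [18].

**(F5)** Suppose the derivative of a smooth local diffeomorphism at a fixed point has the simple eigenvalue $1$ and no other eigenvalue of modulus one. Then, for each finite $l$, there is a locally invariant $C^l$ curve through that point tangent to the eigenvector. This is the center manifold theorem [19].

### A. PROOF OF THEOREM 1

Since $h(z)\ge\|z\|$, the set $\{E\le E(w^0)\}$ lies in the compact convex set

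$$\mathcal D=\Big\{w:\sum_{i,j}\|w_{ij}\|\le E(w^0)/\lambda\Big\}.$$

The $l$th elementary symmetric function of nonnegative numbers with sum $S$ is at most $S^l/l!$. Applying this to the numbers $X\|w_{ij}\|$ in each module gives $\|\nabla\varphi_a\|\le X\Gamma$ and $\|\nabla^2\varphi_a\|\le2X^2\Gamma$ on $\mathcal D$. The vector $\nabla h(z)$ is the projection of $z/\alpha$ onto the unit ball, so $\nabla H$ is $1/\alpha$-Lipschitz. Hence $\nabla E$ is $L$-Lipschitz on $\mathcal D$.

Suppose $E(w)\le E(w^0)$ and $v=\nabla E(w)\ne0$. Let $t_1\in(0,\eta]$ be maximal such that $E(w-tv)\le E(w)$ on $[0,t_1]$. This segment lies in $\mathcal D$, so

$$E(w-t_1v)\le E(w)-t_1(1-t_1L/2)\|v\|^2<E(w).$$

Continuity forces $t_1=\eta$. Induction gives (IV.1) and $w^m\in\mathcal D$. Summing (IV.1) and using $E\ge0$ proves the remaining claims. ∎

### B. AN ERROR BOUND IN OUTPUT SPACE

We first treat the vector $r$ in (III.4) as an independent variable, which removes the activation and the targets from the problem. The function $R=\lambda H$ is $C^1$ and semialgebraic. Define

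$$e(w,r)=D\varphi(w)^Tr+\nabla R(w),\qquad Z(w,r)=(\varphi(w),r),$$

$$\Lambda=\{Z(w,r):e(w,r)=0\}\subset\mathbb R^{2A}.$$

The isotropy of sets such as $\Lambda$ is classical; see [20, Ch. VIII]. We combine it with a wing argument of the kind introduced by Whitney and used for Thom's regularity condition; see [16].

**Lemma 1:** *There are a semialgebraic set $\Lambda_0\subset\Lambda$ of dimension less than $A$ and finitely many $A$-dimensional analytic manifolds in $\Lambda$ with the following property. Suppose $e(\bar w,\bar r)=0$ and $Z(\bar w,\bar r)\notin\Lambda_0$. Then $\Lambda$ coincides with one of these manifolds near $Z(\bar w,\bar r)$, and for some $C$,*

$$\operatorname{dist}(Z(w,r),\Lambda)\le C\|e(w,r)\| \tag{VII.1}$$

*for all $(w,r)$ near $(\bar w,\bar r)$.*

*Proof:* Equip $\mathbb R^{2A}$ with the nondegenerate alternating form

$$\omega((s,r),(s',r'))=\langle r,s'\rangle-\langle r',s\rangle.$$

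Suppose $w$, $r$ and $e(w,r)$ depend analytically on some real parameters. The chain rule gives $d(R\circ w)=\langle e,dw\rangle-\langle r,d(\varphi\circ w)\rangle$, so $R\circ w$ is smooth. Equality of its mixed derivatives in any two parameters gives

$$\omega(\partial_1Z,\partial_2Z)=\langle\partial_1e,\partial_2w\rangle-\langle\partial_2e,\partial_1w\rangle. \tag{VII.2}$$

*Step 1: the tangent spaces of $\Lambda$.* For each $(s,r)\in\Lambda$, select semialgebraically a $w$ with $\varphi(w)=s$ and $e(w,r)=0$. Split $\Lambda$ into analytic cells on which this selection is analytic. By (VII.2), $\omega$ vanishes on the tangent spaces of every cell. Each cell therefore has dimension at most $A$. For a cell of dimension $A$, every tangent space equals its own $\omega$-orthogonal complement.

Let $\Lambda'$ consist of the points of $\Lambda$ that lie in a cell of dimension less than $A$, or in $\overline M\setminus M$ for some cell $M$. Then $\dim\Lambda'<A$. Near every other point, $\Lambda$ coincides with a single $A$-dimensional cell.

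Let $\Lambda''$ consist of those $u\in\Lambda\setminus\Lambda'$ for which there is a zero $(\bar w,\bar r)$ of $e$ with $Z(\bar w,\bar r)=u$ and the following property: for every $t\in(0,1)$, some $(w,r)$ satisfies

$$\|(w,r)-(\bar w,\bar r)\|<t,\qquad \|e(w,r)\|<t\operatorname{dist}(Z(w,r),\Lambda). \tag{VII.3}$$

This set is semialgebraic. It suffices to prove $\dim\Lambda''<A$, since we may then take $\Lambda_0=\Lambda'\cup\Lambda''$.

*Step 2: an analytic family of violations.* Suppose $\dim\Lambda''=A$. Then $\Lambda''$ contains the image of a semialgebraic analytic chart $\gamma:U\to M$ of an $A$-dimensional cell. By (F1), choose $\bar w(\xi)$, $w(\xi,t)$ and $r(\xi,t)$ semialgebraically so that (VII.3) holds for $u=\gamma(\xi)$. Shrink $U$ to make these maps bounded.

Apply (F2) to $(w,r,e)$. After substituting $t=\tau^\nu$ and shrinking again, these maps and $Z$ are analytic in $(\xi,\tau)$ across $\tau=0$. Moreover, $Z(\xi,0)=\gamma(\xi)$.

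Near a fixed point $\gamma(\xi_0)$, the nearest point projection onto $M$ is analytic and $\Lambda=M$. Write $Z=Y+N$, where $Y$ is the projection of $Z$. Then $N$ is normal to $M$ at $Y$, and $\|N\|=\operatorname{dist}(Z,\Lambda)$. It vanishes at $\tau=0$ and, by (VII.3), is nonzero for $\tau>0$. Hence

$$N=\tau^bN_0(\xi)+O(\tau^{b+1}),\qquad b\ge1,\quad N_0\not\equiv0,$$

where $N_0(\xi)$ is normal to $M$ at $\gamma(\xi)$. By (VII.3), the analytic map $e$ is divisible by $\tau^{b+1}$.

*Step 3: comparison of orders.* Apply (VII.2) to the parameters $\tau$ and $\xi_j$. Its right side is $O(\tau^b)$. Both derivatives of $Y$ are tangent to $M$, so $\omega(\partial_\tau Y,\partial_{\xi_j}Y)=0$. The left side is therefore

$$\omega(\partial_\tau N,\partial_{\xi_j}Y)+\omega(\partial_\tau Z,\partial_{\xi_j}N)=b\tau^{b-1}\omega(N_0,\partial_{\xi_j}\gamma)+O(\tau^b).$$

It follows that $\omega(N_0,\partial_{\xi_j}\gamma)=0$ for every $j$. By Step 1, $N_0$ is tangent to $M$. Since it is also normal, it vanishes identically, a contradiction. ∎

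### C. PROOF OF THEOREM 2

*The null set.* By B1, the map $\Psi:\mathbb R^{2A}\to\mathbb R^A$ given by

$$\Psi_a(s,r)=g(s_a)-\frac{r_a}{g'(s_a)}$$

is locally Lipschitz. It recovers the targets:

$$\Psi(\varphi(w),r(w))=O\quad\text{for every }w. \tag{VII.4}$$

For each manifold $M$ in Lemma 1, take the image under $\Psi$ of the points where $\Psi|_M$ has no derivative or a singular one. Let $\mathcal N$ be the union of these images and $\Psi(\Lambda_0)$. It is null by (F4). Fix $O\notin\mathcal N$.

**Part (i).** Let $w^*$ be stationary, $r^*=r(w^*)$ and $u^*=Z(w^*,r^*)$. By (VII.4), $u^*\in\Lambda\setminus\Lambda_0$, and $\Psi|_\Lambda$ has an invertible derivative at $u^*$. Thus, for some $c>0$,

$$c\|u-u^*\|\le\|\Psi(u)-O\|\quad\text{for }u\in\Lambda\text{ near }u^*.$$

For $w$ near $w^*$, put $z=Z(w,r(w))$ and let $u$ be its nearest point in $\Lambda$. Lemma 1 gives $\|z-u\|\le C\|\nabla E(w)\|$. Since $\Psi(z)=O$,

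$$c\|u-u^*\|\le\|\Psi(u)-\Psi(z)\|\le C'\|u-z\|.$$

The triangle inequality now gives

$$\|\varphi(w)-\varphi(w^*)\|+\|r(w)-r^*\|=O(\|\nabla E(w)\|). \tag{VII.5}$$

This proves (IV.2). It also shows that $\varphi$ is locally constant on the closed set of stationary points, so the finiteness claim follows by compactness.

To prove (IV.3), freeze $r$ at $r^*$ and define

$$K(w)=\langle r^*,\varphi(w)\rangle+\lambda H(w)=\sum_{i=1}^kK_i(w_i),$$

where $K_i$ collects the terms of module $i$. The Lipschitz continuity of $f_a'$ and (VII.5) give

$$\begin{aligned}E(w)-E(w^*)&=K(w)-K(w^*)+O(\|\nabla E(w)\|^2),\\ \nabla K(w)&=\nabla E(w)-D\varphi(w)^T(r(w)-r^*)=O(\|\nabla E(w)\|).\end{aligned} \tag{VII.6}$$

A *piece* of $K_i$ is obtained by choosing, for each $j$, a formula in (III.1) that is valid at $w_{ij}^*$. Both formulas are allowed when $\|w_{ij}^*\|=\alpha$. Each piece is analytic near $w_i^*$, has zero gradient there, and takes the value $K_i(w_i^*)$ there. At every nearby point, the value and gradient of $K_i$ equal those of one of these finitely many pieces.

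For each group using the formula $\|w_{ij}\|$, rotate coordinates so that $w_{ij}^*$ lies on the positive first axis, and substitute

$$w_{ij}=\rho\,(1-\|t\|^2,\,2t),\qquad \rho>0,\quad t\in\mathbb R^n.$$

This is a local diffeomorphism at $(\|w_{ij}^*\|,0)$, and $\|w_{ij}\|=\rho(1+\|t\|^2)$. The piece becomes a polynomial of degree at most $3k$ in at most $k(n+1)$ variables. By (F3),

$$|K_i(w_i)-K_i(w_i^*)|\le C\|\nabla K_i(w_i)\|^{q/(q-1)} \tag{VII.7}$$

near $w_i^*$. Sum over $i$ and use (VII.6). Since $q/(q-1)\le2$, we obtain (IV.3).

**Part (ii).** We follow the standard argument of [6], [7]. By Theorem 1, the sequence has a stationary accumulation point $w^*$. Put $\Delta_m=E(w^m)-E(w^*)$ and $G_m=\|\nabla E(w^m)\|$. Then $\Delta_m$ decreases to zero. If it reaches zero, (IV.1) shows that the sequence is constant from then on.

Otherwise, whenever (IV.3) holds at $w^m$, concavity and (IV.1) give

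$$\Delta_m^{1/q}-\Delta_{m+1}^{1/q}\ge\frac\beta q\Delta_m^{1/q-1}G_m^2\ge\frac{\beta}{qC}G_m. \tag{VII.8}$$

Suppose (IV.3) holds within distance $2\varepsilon$ of $w^*$. Choose $m_0$ with $\|w^{m_0}-w^*\|<\varepsilon$ and $\eta qC\Delta_{m_0}^{1/q}/\beta<\varepsilon$. Summing (VII.8) shows inductively that all later iterates stay within distance $2\varepsilon$, and that

$$\sum_{l\ge m}G_l\le\frac{qC}\beta\Delta_m^{1/q}\qquad(m\ge m_0). \tag{VII.9}$$

Thus $w^m\to w^*$. With $\theta=1-2/q$, convexity, (IV.1) and (IV.3) give

$$\Delta_{m+1}^{-\theta}-\Delta_m^{-\theta}\ge\theta\Delta_m^{-\theta-1}(\Delta_m-\Delta_{m+1})\ge\theta\beta/C^2.$$

Hence $\Delta_m=O(m^{-1-2\kappa})$, and the right side of (VII.9) is $O(m^{-\kappa})$.

**Part (iii).** Since $g$ is Lipschitz, (IV.2) gives $\|y(w^m)-y(w^*)\|=O(G_m)$. Now use $G_m^2\le\Delta_m/\beta$ and (VII.9).

**Part (iv).** We prove (VII.7) with $q$ replaced by $2$ for every piece. This inequality holds for quadratic polynomials. It also holds if $w_i^*$ lies on a manifold of critical points whose tangent space contains the kernel of the Hessian. In that case the gradient is bounded below by a multiple of the distance to the manifold, and the change in value is bounded above by a multiple of its square.

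For $i\ge3$, the Hessian at $w_i^*=0$ is $(\lambda/\alpha)I$. For $i=1$, the nonquadratic piece is critical along the ray through $w_{11}^*$, and that direction spans its Hessian kernel.

Consider a nonquadratic piece for $i=2$, and put $T=\sum_ar_a^*x^a(x^a)^T$. Stationarity gives

$$\lambda\langle\nabla h(w_{21}^*),w_{21}^*\rangle=-\langle w_{21}^*,Tw_{22}^*\rangle=\lambda\langle\nabla h(w_{22}^*),w_{22}^*\rangle.$$

Since $\langle\nabla h(z),z\rangle$ increases strictly with $\|z\|$, we have $w_{2j}^*=\rho u_j$ with unit vectors $u_j$ and a common $\rho\ge\alpha$. Let $\sigma=\lambda/\rho$. Then $w_2^*$ belongs to

$$W=\{(v_1,v_2):Tv_2=-\sigma v_1,\ Tv_1=-\sigma v_2\}.$$

On $W$ we have $\|v_1\|=\|v_2\|$, so the sphere $\|v_1\|=\rho$ in $W$ consists of critical points of the piece.

Set $\epsilon_j=1$ if group $j$ uses the norm formula and $\epsilon_j=0$ otherwise, and put $a_j=\langle v_j,u_j\rangle$. The Hessian kernel is given by

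$$Tv_2+\sigma(v_1-\epsilon_1a_1u_1)=0,\qquad Tv_1+\sigma(v_2-\epsilon_2a_2u_2)=0.$$

Pairing with $u_1$ and $u_2$ gives $a_2=(1-\epsilon_1)a_1$ and $a_1=(1-\epsilon_2)a_2$. Some $\epsilon_j$ equals $1$, so $a_1=a_2=0$. The kernel is therefore tangent to the sphere.

By (VII.6), inequality (IV.3) now holds with $q=2$. Hence $\Delta_{m+1}\le(1-\beta/C^2)\Delta_m$ for large $m$. Inequality (VII.9) with $q=2$ and the proof of (iii) give the other geometric bounds. ∎

### D. PROOF OF PROPOSITION 1

We use the following observation here and in Appendix F. For $p\ge3$, $\gamma>0$ and small $\tau_0>0$,

$$\tau_{m+1}=\tau_m-(\gamma+o(1))\tau_m^{p-1}\quad\Longrightarrow\quad\tau_m\asymp m^{-1/(p-2)}, \tag{VII.10}$$

where $o(1)$ refers to $\tau_m\to0$. Indeed, $\tau_m$ decreases to zero and the increments of $\tau_m^{2-p}$ tend to $(p-2)\gamma$.

For $1\le a\le p$, give the inputs $(1,a)$ and $(1,-a)$ the targets $O^a$ and $1-O^a$. Since $g(-t)=1-g(t)$, the error is even in the bias, and the line $w=(0,t)$ is invariant under (III.3). For $t>\alpha$,

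$$\frac{d}{dt}E(0,t)=\lambda+2\sum_{a=1}^pa\,g(at)g'(at)-2\sum_{a=1}^pO^aa\,g'(at).$$

The analytic functions $g'(at)$ have different exponential decay rates, so they are linearly independent. Their Wronskian is therefore nonzero at some $t^*>\alpha$. We can then choose the $O^a$ so that the displayed derivative equals $(t-t^*)^{p-1}+O(|t-t^*|^p)$. Start slightly to the right of $t^*$ and apply (VII.10). Since $g'>0$, the outputs converge at the same rate. ∎

### E. PROOF OF PROPOSITION 2

*Step 1: a prescribed local error.* Take the inputs $(1,i,j)$ with integers $-2\le i,j\le2$, numbered so that $x^1=(1,1,0)$ and $x^2=(1,-1,0)$. Choose $\bar w$ with $\|\bar w\|<\alpha$ such that the numbers $t_a=\langle\bar w,x^a\rangle$ are distinct. Let $u_1,u_2,u_3$ be the coordinates of $w-\bar w$ in the orthonormal basis $x^1/\sqrt2$, $x^2/\sqrt2$, $(0,0,1)$, and put

$$V=\tfrac12(u_2-u_1u_3)^2.$$

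No nonzero form of degree $l\le4$ vanishes on all the inputs. By duality, the powers $\langle w,x^a\rangle^l$ span the forms of degree $l$. Hence there are univariate polynomials $F_a$ with

$$V-\lambda h(w)=\sum_aF_a(\langle w,x^a\rangle)\quad\text{for }\|w\|<\alpha.$$

Each input is a linear combination of the others. By adding suitable terms $c_at$ with $\sum_ac_ax^a=0$, we may therefore assume that every $F_a'(t_a)$ is nonzero. Denote its sign by $\epsilon_a$.

Let $g_0$ be the logistic function, set $O^a=g_0(t_a)-\epsilon_a$, and define near $t_a$

$$g(t)=O^a+\epsilon_a\sqrt{1+2F_a(t)-2F_a(t_a)}. \tag{VII.11}$$

This germ has positive derivative and the value $g_0(t_a)$ at $t_a$. We can thus join these germs to $g_0$, within small disjoint intervals, to form a $C^\infty$ function with positive derivative. It satisfies B1, and $E=V+\text{constant}$ near $\bar w$. Fix $\eta$ satisfying B2 with a uniform margin for initial points near $\bar w$.

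*Step 2: a flat perturbation.* Fix a small $\varepsilon>0$. For small $u>0$, define

$$T(u)=u-e^{-1/u},\qquad \vartheta(u)=\varepsilon(2+\sin\log u),$$

$$\delta(u)=\frac{\vartheta(T(u))-\vartheta(u)}{\eta u},\qquad S(u)=u\vartheta(u)+\delta(u).$$

The function $\delta$ is flat at zero, meaning that it and all its derivatives vanish faster than every power of $u$. Thus $S(u)\asymp u$ and $S'(u)\ge\varepsilon/2$ for small $u$. Every derivative of $\vartheta$, $S$ and $S^{-1}$ grows at most like a negative power of its argument. Consequently, the equations

$$\psi_1'(u)=\vartheta(u)\delta(u)+\frac{u-T(u)}\eta,\qquad \psi_2'(S(u))=\frac{S(u)-S(T(u))}\eta-\delta(u)$$

define flat $C^\infty$ germs $\psi_1,\psi_2$ that vanish for nonpositive arguments.

By flatness, we can cut off these functions without changing their germs so that their supports and $C^2$ norms are arbitrarily small. For $a=1,2$, add $\psi_a((t-t_a)/\sqrt2)$ to $F_a$ in (VII.11). Assumptions B1 and B2 persist, and near $\bar w$,

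$$E=V+\psi_1(u_1)+\psi_2(u_2)+\text{constant}.$$

At $(u,S(u),\vartheta(u))$, the gradient is $(-\vartheta\delta+\psi_1'(u),\ \delta+\psi_2'(S(u)),\ -u\delta)$. One step of (III.3) therefore maps this point to

$$\big(T(u),\,S(T(u)),\,\vartheta(T(u))\big).$$

For small $u$, the iterates $T^m(u)$ decrease to zero, and the increments of their logarithms tend to zero. The third coordinate thus accumulates at every point of $[\varepsilon,3\varepsilon]$. ∎

### F. PROOF OF PROPOSITION 3

Write $x^a=(1,\xi_a)$, $p=k-2\ge3$ and $\iota=\sqrt{-1}$. Identify a weight vector $(a_0,a_1)$ with the factor $a_0+a_1x$ and with the complex number $\zeta=a_0+\iota a_1$. Module $i$ is then a real polynomial $P_i(x)$ with $P_i(\iota)=\prod_j\zeta_{ij}$.

*Step 1: a family of stationary points.* Choose $b\in\mathbb R$ and small nonzero numbers $c\in\mathbb C$ and $\mu\in\mathbb R$. Choose $\hat r\in\mathbb R^A$ such that

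$$\sum_a\hat r_aP(\xi_a)=-\operatorname{Re}(\bar cP(\iota))+\mu P(b) \tag{VII.12}$$

for every real polynomial of degree at most $k$. The solutions form an affine space of dimension $A-k-1$. Put $\hat K=\langle\hat r,\varphi\rangle+H$.

If all moduli $\rho_{ij}=|\zeta_{ij}|$ of module $i$ exceed $\alpha$, and $\Theta_i=\sum_j\arg\zeta_{ij}$, its contribution to $\hat K$ is

$$\Big[\sum_j\rho_{ij}-|c|\cos(\Theta_i-\arg c)\prod_j\rho_{ij}\Big]+\mu P_i(b). \tag{VII.13}$$

The bracket is stationary when

$$\rho_{ij}=\rho_i:=|c|^{-1/(i-1)}\ \text{ for all }j,\qquad\Theta_i=\arg c. \tag{VII.14}$$

The last term is stationary when two factors vanish at $b$. Define $w^*$ as follows.

- Module 1 has $\zeta_{11}=\alpha(c-\mu(1+\iota b))$.
- Modules $2,\dots,k-2$ are zero.
- Module $k-1$ satisfies (VII.14). Its first $p$ factors equal $\rho_{k-1}(x-b)/\sqrt{1+b^2}$. Choose $\arg c$ so that the last factor does not vanish at $b$.
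- Module $k$ satisfies (VII.14). Its first two factors equal $\rho_k(x-b)/\sqrt{1+b^2}$. Its other $k-2$ factors have distinct real roots different from $b$, which leaves $k-3$ free arguments.

For small $c$ and $\mu$, we have $|\zeta_{11}|<\alpha$ and $\rho_{k-1},\rho_k>\alpha$, so $\nabla\hat K(w^*)=0$. Hence $w^*$ is stationary for $E$ with targets

$$O=\Psi(\varphi(w^*),\lambda\hat r). \tag{VII.15}$$

These lie in $(0,1)^A$ when $\lambda$ is small. The construction depends smoothly on $4+(A-k-1)+(k-3)=A$ real parameters.

Let $J=D\varphi(w^*)$. We note that $J$ is injective on variations of the $k-3$ free arguments. Indeed, if such a variation vanishes at all inputs, the variation of $P_k$ is the zero polynomial. Evaluation at each simple root shows that the corresponding factor does not rotate.

*Step 2: the targets fill an open set.* Fix one parameter value and put $\mathcal H=\nabla^2\hat K(w^*)$. For pairs $(v,z)$ and $(v',z')$ satisfying $\mathcal Hv+J^Tz=0$, the form $\langle Jv,z'\rangle=-\langle v,\mathcal Hv'\rangle$ is symmetric. It therefore depends only on $Jv$ and $Jv'$. It follows that $|\langle Jv,z\rangle|\le C\|Jv\|^2$, with $C$ independent of $\lambda$.

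With $s=\varphi(w^*)$, let $F$ be the diagonal matrix with entries

$$f_a''(s_a)=g'(s_a)^2+\lambda\hat r_a\,g''(s_a)/g'(s_a).$$

For small $\lambda$, these entries all exceed $\lambda C$. Pairing with $Jv$ then shows that

$$\mathcal Hv+J^Tz=0\ \text{ and }\ \lambda z=FJv\quad\Longrightarrow\quad Jv=0,\ z=0. \tag{VII.16}$$

Consider a first-order variation of the parameters with $\dot O=0$. Differentiating stationarity and (VII.15) shows that $(\dot w^*,\dot{\hat r})$ satisfies the hypotheses of (VII.16). Thus $J\dot w^*=0$ and $\dot{\hat r}=0$. By (VII.12),

$$-\operatorname{Re}(\overline{\dot c}\,P(\iota))+\dot\mu P(b)+\mu\dot bP'(b)=0$$

for all $P$ of degree at most $k$. Hermite interpolation gives $\dot c=\dot\mu=\dot b=0$. The remaining variations vanish by $\dot{\hat r}=0$ and the injectivity in Step 1. By the inverse function theorem, the targets (VII.15) fill an open set.

*Step 3: proof of (i).* Suppose $P_{k-1}$ changes by $(1+x^2)(x-b)^2S(x)$, where $S$ is small and $\deg S\le k-5$. We can compensate by subtracting this polynomial from $P_k$. The new $P_k$ has the same double root, still has $k-2$ simple real roots, and has the same value at $\iota$. It therefore has a factorization, analytic in $S$, that satisfies (VII.14) and keeps the first two factors fixed.

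Now rotate the first and last factors of module $k-1$ through opposite small angles. This preserves (VII.14), and $p-1\ge2$ factors still vanish at $b$. The change in $P_{k-1}$ is divisible by $(1+x^2)(x-b)^2$, so it can be compensated exactly. Along the resulting curve, $\varphi$ is constant and $\nabla\hat K=0$. Hence $\nabla E=0$.

*Step 4: the Hessian on an invariant subspace.* Let $\mathcal X$ be the subspace where modules $2,\dots,k-2$ vanish, the first $p$ factors of module $k-1$ coincide, and the first two factors of module $k$ coincide. It contains $w^*$ and is invariant under $\nabla E$.

Use the following local coordinates on $\mathcal X$: $\zeta_{11}$, the independent moduli, $\Theta_{k-1}$ and $\Theta_k$, the repeated roots $b'$ and $b''$ of the last two modules, and the $k-3$ free arguments.

The Hessian of $\hat K$ is nondegenerate in $\zeta_{11}$. The bracket in (VII.13) has a positive second derivative in $\Theta_i$ and no mixed derivatives between $\Theta_i$ and the moduli. Its Hessian in the moduli is $(I-\mathbf 1\mathbf 1^T)/\rho_i$. This matrix is invertible and commutes with permutations, so it remains nondegenerate on $\mathcal X$. The term $\mu P_k(b)$ contributes a nonzero multiple of $(db'')^2$. The term $\mu P_{k-1}(b)=O(|b'-b|^p)$ contributes nothing.

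The kernel of $\nabla^2(\hat K|_{\mathcal X})$ is thus spanned by the $b'$ direction and the free arguments. By Step 1, it meets $\ker J$ in dimension at most one.

Since $\nabla^2E(w^*)=\lambda\mathcal H+J^TFJ$, applying (VII.16) with $z=FJv/\lambda$ shows that its kernel lies in $\ker J\cap\ker\mathcal H$. As $\mathcal X$ is invariant, the Hessian of $E|_{\mathcal X}$ has a kernel of dimension at most one. This persists for nearby parameters, and we shrink the open set of targets accordingly.

*Step 5: a slow direction.* Move the $p$-fold root of module $k-1$ to $b+\tau$, preserving (VII.14). The change in $P_{k-1}$ vanishes at $\pm\iota$, and its value and derivative at $b$ are $O(\tau^{p-1})$. It therefore equals $(1+x^2)(x-b)^2S_\tau(x)+O(\tau^{p-1})$, where $S_\tau$ is analytic in $\tau$ and $S_0=0$.

Compensating the first term as in Step 3 gives an analytic curve $w(\tau)$ in $\mathcal X$ with

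$$\varphi(w(\tau))-\varphi(w^*)=O(\tau^{p-1}),\qquad\nabla\hat K(w(\tau))=O(\tau^{p-1}),$$

$$\hat K(w(\tau))-\hat K(w^*)=\mu P_{k-1}(b)=\gamma\tau^p+O(\tau^{p+1}).$$

Here $\gamma\ne0$ because the last factor does not vanish at $b$. Module $k-1$ does not depend on $\mu$, so we may choose the sign of $\mu$ in Step 1 to make $\gamma>0$. Taylor expansion of the $f_a$, together with $2p-2\ge p+1$, gives

$$\nabla E(w(\tau))=O(\tau^{p-1}),\qquad E(w(\tau))-E(w^*)=\lambda\gamma\tau^p+O(\tau^{p+1}). \tag{VII.17}$$

In particular, $v=w'(0)\ne0$ spans the kernel found in Step 4.

*Step 6: proof of (ii).* For small $\eta$, (F5) applies to $w\mapsto w-\eta\nabla E(w)$ on $\mathcal X$. Parametrize its invariant $C^{p+1}$ curve as $z(\tau)=w(\tau)+u(\tau)$ with $u(\tau)\perp v$.

By invariance, $\nabla E(z(\tau))$ is a multiple of a chord of this curve. Its component orthogonal to $v$ is therefore $o(\|\nabla E(z(\tau))\|)$. On the other hand,

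$$\nabla E(z(\tau))=\nabla^2E(w^*)u+o(\|u\|)+O(\tau^{p-1}),$$

and the Hessian maps $\mathcal X\cap v^\perp$ invertibly onto itself. Taking components orthogonal to $v$ gives $u=O(\tau^{p-1})$.

It follows that $E(z(\tau))-E(w(\tau))=O(\tau^{2p-2})$, so $E\circ z$ has the expansion in (VII.17). Since it is $C^{p+1}$, its derivative is $p\lambda\gamma\tau^{p-1}+O(\tau^p)$.

Write $z(\tau^+)=z(\tau)-\eta\nabla E(z(\tau))$ and pair this equation with $z'(\tau)$. We obtain

$$\tau^+=\tau-\Big(\frac{\eta p\lambda\gamma}{\|v\|^2}+o(1)\Big)\tau^{p-1}.$$

Now (VII.10), the expansion of $E\circ z$, and $p-2=k-4$ give both rates. ∎
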